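# A system of differential dimension 2 that becomes polynomially flat after adding one integrator is flat

Claude

*Autonomous unpublished manuscript*

# Un système de dimension différentielle 2 qui devient polynomialement plat par adjonction d'un intégrateur est plat

**Abstract.** We work in characteristic 0. Enlarge an algebraic system of differential dimension 2 by free functions (integrators). If the enlarged system has flat outputs that are polynomial in a single added function, or affine in any number of them, then the original system is flat. Over a field of constants, if $B\{t\}\simeq k\{z_1,z_2,z_3\}$, then $B$ coincides with a subalgebra $k\{x,y\}$ once a differential polynomial in $x$ is inverted. Over such a field we also show that the differential Jacobian conjecture in two variables is equivalent to the classical plane one.

**Résumé.** En caractéristique nulle, un système algébrique de dimension différentielle 2 est plat si, augmenté de fonctions libres, il a des sorties plates polynomiales en l'unique fonction ajoutée, ou affines en un nombre quelconque de celles-ci. Sur un corps de constantes, on décrit génériquement les algèbres $B$ telles que $B\{t\}\simeq k\{z_1,z_2,z_3\}$, et l'on ramène la conjecture jacobienne différentielle à deux variables à celle du plan.

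## Version française abrégée

Un sous-système de dimension différentielle 2 d'un système plat peut ne pas être plat (ex. 12). Il l'est dès qu'il possède une filtration compatible à la dérivation dont le degré de transcendance croît d'au plus 2 à chaque cran (lem. 7). Sous les hypothèses du th. 2, on obtient une telle filtration en envoyant à l'infini les fonctions ajoutées, ainsi que leurs dérivées logarithmiques itérées. Une dégénérescence voisine donne, pour un facteur direct de $k\{z_1,z_2,z_3\}$ de complément $k\{t\}$, des sorties plates polynomiales d'inverse rationnel (th. 3). Enfin, sur un corps de constantes, un endomorphisme de $k\{z_1,z_2\}$ dont le linéarisé est inversible est un automorphisme dès que sa restriction aux équilibres en est un (th. 4).

## Introduction

Monge's problem asks which underdetermined differential systems can be solved by formulas in arbitrary functions and their derivatives. A system is *flat* [9] when these functions can in turn be recovered from the solution. Whether every parametrizable system, that is every subsystem of a flat one, is itself flat is the question of exogenous versus endogenous feedback; see [2]. In differential dimension 1 the answer is positive [4, 5, 19]. In dimension 2, the theorems of Castelnuovo and Noether have no differential analogue [15, 16].

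Ollivier and Sadik [17] stated that a parametrizable diffiety of differential dimension 2 is flat, and asked for a version in differential algebra. Some hypothesis on the parametrization is needed, both there and in their setting (ex. 12), so their theorem is not used here. We give positive answers when the flat system is the product of the subsystem by integrators.

This is the differential form of Zariski's cancellation problem, solved for the affine plane by Fujita, Miyanishi and Sugie [10, 14]. Our results put no bound on the number of states or on the order of the flat outputs. We also treat the opposite situation, where a free subsystem has the same linearization as the whole system. This is the differential Jacobian problem.

Differentiating with respect to the highest derivative of a parameter is Rouchon's device [20], as used in [15, 17]. The valuation of § 3 comes from the logarithmic decomposition of differential polynomials in asymptotic differential algebra [1]. The use of leading parts of locally nilpotent derivations in § 4 follows Makar-Limanov; see [6]. Earlier work on automorphisms of $k\{z_1,z_2\}$ is in [7].

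## 1. Flat differential fields

Throughout, $k$ is an ordinary differential field of characteristic 0. The derivation is written $D$ or with a prime. We write $k\{z\}$ for a ring of differential polynomials and $k\langle z\rangle$ for a generated differential field. A *system* is a finitely generated differential field extension $K/k$. Its *differential dimension* is its differential transcendence degree, and a *subsystem* is an intermediate differential field.

**Definition 1.** — *A system $K/k$ is* flat *if its algebraic closure is also the algebraic closure of $k\langle z_1,\dots,z_\mu\rangle$, for some differentially independent $z_i$, called* flat outputs.

Adding $n$ *integrators* to $K$ means forming $K\langle t_1,\dots,t_n\rangle$, where the $t_i$ are differential indeterminates. Degrees in $t$ are total degrees in the $t_i$ and their derivatives.

**Theorem 2.** — (Cancellation) *Let $K/k$ be a system of differential dimension 2. Assume that $K\langle t_1,\dots,t_n\rangle/k$ has flat outputs $z_1,\dots,z_{n+2}$ belonging to $K\{t_1,\dots,t_n\}$, and that*

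*i) $n=1$, or*

*ii) the $z_j$ have degree at most 1 in $t$.*

*Then $K/k$ is flat, with flat outputs in $K$.*

In the next two theorems, $k$ is a *field of constants*, meaning that its derivation is zero.

**Theorem 3.** — (Direct factors) *Let $k$ be a field of constants and $B$ a differential $k$-algebra such that $B\{t\}\simeq k\{z_1,z_2,z_3\}$. There exist differentially independent $x,y\in B$ and a nonzero $h\in k\{x\}$ such that*
$$B[1/h]=k\{x,y\}[1/h].$$
*In particular, the fraction field of $B$ is $k\langle x,y\rangle$.*

Let $A=k\{z_1,z_2\}$. We call $(p,q)\in A^2$ a *Keller pair* if the forms $dp^{(j)},dq^{(j)}$, $j\ge0$, are a basis of the $A$-module $\bigoplus A\,dz_i^{(j)}$. Equivalently, the linearization of $(p,q)$ is an invertible matrix over $A[D]$. Let $\varepsilon:A\to k[z_1,z_2]$ be the *restriction to equilibria*, which sends $z_i^{(j)}$ to 0 for $j\geq1$.

**Theorem 4.** — (Jacobian criterion) *Let $k$ be a field of constants and $(p,q)$ a Keller pair. Then $k\{p,q\}=k\{z_1,z_2\}$ if and only if $k[\varepsilon p,\varepsilon q]=k[z_1,z_2]$.*

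**Corollary 5.** — *Over a field of constants $k$, every Keller pair generates $k\{z_1,z_2\}$ if and only if the Jacobian conjecture holds for $k[z_1,z_2]$.*

*Proof.* — We have $\varepsilon\circ D=0$. Applying $\varepsilon$ to the expression of $dz_i$ in the basis $dp^{(j)},dq^{(j)}$ shows that $(\varepsilon p,\varepsilon q)$ has an invertible Jacobian matrix. So the plane conjecture and th. 4 give the differential one. Conversely, a plane pair with invertible Jacobian matrix is a Keller pair, and th. 4 applies to it. ∎

The plane conjecture is, to our knowledge, still open; see [12].

## 2. Highest derivatives and filtrations

Let $L$ be an algebraic extension of $k\langle z_1,\dots,z_\mu\rangle$, with the $z_i$ differentially independent. For $r\ge-1$, let $L_r$ be the algebraic closure in $L$ of $k(z_i^{(j)}\mid j\le r)$. An element $a$ transcendental over $k$ has an *order*, the least $r$ with $a\in L_r$, and a nonzero *symbol*
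$$\sigma(a)=\bigl(\partial a/\partial z_i^{(r)}\bigr)_{i}\in L_r^{\mu}.$$
Since $[\partial/\partial z_i^{(j+1)},D]=\partial/\partial z_i^{(j)}$, the element $a'$ has order $r+1$ and the same symbol. In particular, $a$ is differentially transcendental over $k$.

The first lemma is the classical case of dimension 1, in the form that we need.

**Lemma 6.** — *Let $E/k$ be a differential subfield of $L$, of differential dimension 1 and algebraically closed in $L$. Let $s$ be the least order of an element of $E$, and $E_r=E\cap L_r$.*

*a) If $x\in E$ has order $s$, then $E_{s+j}$ is algebraic over $k(x,\dots,x^{(j)})$ for all $j\geq0$.*

*b) If $L=k\langle z\rangle$ and $E_s$ contains an element of $k\{z\}\setminus k$, there is $x\in k\{z\}$ with $E_s=k(x)$ and $E=k\langle x\rangle$.*

*Proof.* — a) Let $a,b\in E$ have the same order $r$. They are differentially dependent, so the forms $da^{(j)},db^{(j)}$ satisfy a nontrivial linear relation over $E$. Its terms of highest order give $\sigma(b)=c\,\sigma(a)$, with $c\in E\cap L_r=E_r$.

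Fix $a$, choose $i$ with $\sigma_i(a)\neq0$, and put $Y=\sigma_i(a)^{-1}\partial/\partial z_i^{(r)}$. By the above, $Y$ preserves $E_r$ and its kernel in $E_r$ is $E_{r-1}$. Let $C$ be its kernel in $L_r$. A field stable under a derivation is linearly disjoint, over its own constants, from the constants of any extension [11, ch. II, § 1]. Hence
$$\operatorname{trdeg}(E_r/E_{r-1})\le\operatorname{trdeg}(L_r/C)=1 .$$
As $E_{s-1}$ is algebraic over $k$, this proves a).

b) By the theorem of Gordan and Noether, a subfield of transcendence degree 1 of a rational function field that contains a nonconstant polynomial is generated by a polynomial [21, ch. 1]. So $E_s=k(x)$ with $x\in k\{z\}$.

Let $r>s$ and take $a=x^{(r-s)}$ above. Then $Ya=1$, and $\sigma_i(a)$ does not involve $z_i^{(r)}$. By a), $E_r$ is generated by elements $b$ integral over $k[x,\dots,a]$. These belong to $k\{z\}$, so they are killed by a power of $Y$. Taylor's formula gives $b\in E_{r-1}[a]$, and we conclude by induction on $r$. ∎

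**Lemma 7.** — *Let $K\subset L$ be a subsystem of differential dimension 2. Assume that $K$ is the union of subfields $k\subset F_{-1}\subset F_0\subset F_1\subset\cdots$, with $F_{-1}$ algebraic over $k$ and, for all $j\geq0$,*
$$DF_{j-1}\subset F_{j},\qquad \operatorname{trdeg}(F_j/F_{j-1})\le2 .$$
*Then $K$ is flat, with flat outputs in its algebraic closure in $L$.*

*Proof.* — Let $r$ be the least index such that $k\langle F_r\rangle$ has differential dimension 2. Let $E$ be the algebraic closure of $k\langle F_{r-1}\rangle$ in $L$.

Suppose first that $E$ is algebraic over $k$, and choose differentially independent $p,q\in F_r$. The field $F_{r+j}$ has transcendence degree at most $2(j+1)$, and contains $p,q$ and their first $j$ derivatives. So $K$ is algebraic over $k\langle p,q\rangle$.

Otherwise $E$ has differential dimension 1, and is algebraic over some $k\langle x\rangle$ by lem. 6. As $F_{r-1}$ has finite transcendence degree, it contains an element $p$ of maximal order with respect to $x$. Then $p',p'',\dots$ are algebraically independent over $F_{r-1}$. Choose $q\in F_r$ differentially transcendental over $E$. The $2(j+1)$ elements
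$$p',\dots,p^{(j+1)},\quad q,\dots,q^{(j)}$$
of $F_{r+j}$ are algebraically independent over $F_{r-1}$, so they form a transcendence basis of $F_{r+j}/F_{r-1}$. Hence $(x,q)$ is a flat output of $K$. ∎

## 3. Sending the integrators to infinity

Let $F$ be a differential field and $t$ a differential indeterminate. Extend the degree to $F\langle t\rangle$ by $\deg(P/Q)=\deg P-\deg Q$. Then $-\deg$ is a valuation, and $\deg f'\le\deg f$. So its valuation ring and its maximal ideal are stable under $D$. Its residue field is the field of homogeneous fractions of degree 0, that is $F\langle t_{[1]}\rangle$, where $t_{[1]}=t'/t$ is again a differential indeterminate.

We iterate, with $t_{[0]}=t$ and $t_{[l+1]}=t_{[l]}'/t_{[l]}$. Given $f=f_0\neq0$, write the leading homogeneous part of $f_l\in F\langle t_{[l]}\rangle$ as $t_{[l]}^{m_l}f_{l+1}$, with $f_{l+1}\in F\langle t_{[l+1]}\rangle$. The order drops at each step, so $f_l\in F$ for large $l$. The map $f\mapsto-(m_0,m_1,\dots)$ is a valuation for the lexicographic order, composed of the preceding ones. Its residue field is $F$.

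On $L=K\langle t_1,\dots,t_n\rangle$, apply this construction to $t_n$ over $K\langle t_1,\dots,t_{n-1}\rangle$, then to $t_{n-1}$, and so on. Let $v$ be the composite valuation. Its values have one coordinate for each pair $(i,l)$, the exponent of $(t_i)_{[l]}$. If $v(f)\neq0$, the *level* of $f$ is the first pair, in the order of the construction, whose coordinate is not zero.

**Lemma 8.** — *a) The valuation $v$ is trivial on $K$ and has residue field $K$. Its ring is stable under $D$, and the residue map commutes with $D$.*

*b) If $f$ has level $(i,l)$, then $f'/f$ has level $(i,l+1)$.*

*Proof.* — Each stage of the construction is trivial on $K$ and compatible with $D$, which gives a).

For b), put $u=(t_i)_{[l]}$ and $w=u'/u$. The element $f$ is a unit at all stages before $(i,l)$. Its residue there is $u^mg$, with $m\neq0$ and $\deg_ug=0$. The residue of $f'/f$ is then $mw+g'/g$, which has degree at most 0 in $u$. At the next stage this becomes $mw+\bar g'/\bar g$, where $\bar g\ne0$ is the residue of $g$. Since $\deg_w(\bar g'/\bar g)\le0$, it has degree exactly 1 in $w$. ∎

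*Proof of th. 2.* — We first arrange that, after renumbering the outputs,
$$z_i\in K\{t_1,\dots,t_i\}\ \text{ has positive degree in } t_i,\qquad 1\le i\le n. \tag{1}$$
In case i), it suffices to choose an output outside $K$. In case ii), the linear part of $z$ is given by a matrix over the Euclidean ring $K[D]$. Column operations, which amount to an invertible linear change of the $t_i$, put it in echelon form. No column vanishes, because $L$ is algebraic over $k\langle z\rangle$. The $n$ pivot rows give (1).

Define $L_j$ as in § 2, with $\mu=n+2$. Let $\Gamma_j$ be the value group of $v$ on $L_j$, and $F_j\subset K$ its residue field. By lem. 8 a), $DF_{j-1}\subset F_{j}$. The union of the $F_j$ is $K$, since $K\subset\bigcup L_j$. Also $\Gamma_{-1}=0$ and $F_{-1}$ is algebraic over $k$. Abhyankar's inequality [3, ch. VI, § 10.3] reads
$$\operatorname{trdeg}(F_j/F_{j-1})+\dim_{\mathbf Q}(\Gamma_j/\Gamma_{j-1})\otimes\mathbf Q\ \le\ \operatorname{trdeg}(L_j/L_{j-1})=n+2. \tag{2}$$

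We claim that the second term is at least $n$ for every $j\ge0$. Elements of distinct levels have linearly independent values. By (1), $z_i$ has level $(i,0)$, which settles the case $j=0$.

Let $j\geq1$. The group $\Gamma_{j-1}$ has finite rank, so only finitely many levels occur in $L_{j-1}$. For each $i$, choose $f_i\in L_{j-1}$ of level $(i,l_i)$, with $l_i$ maximal. By lem. 8 b), $f_i'/f_i\in L_j$ has level $(i,l_i+1)$. In any nontrivial integer combination of the values $v(f_i'/f_i)$, the first nonzero coordinate is at one of these $n$ levels. None of them occurs in $L_{j-1}$, so the combination is not in $\Gamma_{j-1}$. This proves the claim.

Now (2) gives $\operatorname{trdeg}(F_j/F_{j-1})\le2$, and lem. 7 applies. The flat outputs lie in $K$, because $K$ is algebraically closed in $L$. ∎

## 4. Gauge actions and direct factors

In this section and the next, $k$ is a field of constants.

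**Definition 9.** — *A* gauge action *on a differential $k$-domain $R$ is a family $(\delta_j)_{j\ge0}$ of commuting $k$-derivations of $R$, almost all of which vanish on each element, such that the derivation $\delta=\sum_j\varphi^{(j)}\delta_j$ of $R\{\varphi\}$, with $\delta\varphi^{(j)}=0$, is locally nilpotent and commutes with $D$.*

Thus $\exp\delta$ is a polynomial symmetry depending on an arbitrary function $\varphi$. The basic example is the translation $z_i\mapsto z_i+\varphi$, for which $\delta_j=\partial/\partial z_i^{(j)}$.

Let $\deg_\delta b$ be the largest $m$ with $\delta^mb\ne0$. It is additive on products, by Leibniz's rule. Hence the ring $R_0=R\cap\ker\delta$ is *factorially closed*: it contains every factor of each of its nonzero elements. For the same reason, if $b$ divides $\delta b$ then $\delta b=0$.

**Lemma 10.** — *Let $\delta\neq0$ be a gauge action on $R$, and $K_0$ the fraction field of $R_0$. There is $y\in R$, differentially transcendental over $K_0$, such that $R\subset K_0\{y\}$.*

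*Proof.* — We work in $R\otimes_{R_0}K_0$. If $\deg_\delta y\le1$, then $\delta y=P\varphi$ with $P\in K_0[D]$. These operators form a left ideal. It is nonzero: if $\deg_\delta b=m\geq1$, the elements $\delta_{j_2}\cdots\delta_{j_m}b$ have degree at most 1, and one of them has degree 1. Choose $y\in R$ whose operator $P$ generates this ideal.

If $S\in K_0\{Y\}$ is homogeneous of degree $m$, then $\delta^mS(y)=m!\,S(P\varphi)$. So $y$ is differentially transcendental over $K_0$.

Now let $\deg_\delta b=m\geq1$. Then $\delta^mb$ is a form of degree $m$ in the $\varphi^{(j)}$, with coefficients in $K_0$. Its partial derivatives of order $m-1$ are the linear forms $m!\,\delta(\delta_{j_2}\cdots\delta_{j_m}b)$. These lie in the span of the $(P\varphi)^{(j)}$, so $\delta^mb=S(P\varphi)$ for some form $S$. The element $b-S(y)/m!$ has smaller degree, and we conclude by induction. ∎

The following is a differential analogue, at the level of fields, of Miyanishi's theorem on additive group actions on affine 3-space [13].

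**Corollary 11.** — *The fraction field of the ring of invariants of a nonzero gauge action on $k\{z_1,z_2,z_3\}$ is flat.*

*Proof.* — By lem. 10, $k\langle z\rangle=K_0\langle y\rangle$ and $z_i\in K_0\{y\}$. Apply th. 2 i). ∎

*Proof of th. 3.* — Identify $B\{t\}$ with $A=k\{z_1,z_2,z_3\}$. The algebra $B$ is a domain, and it is finitely generated as a differential algebra, being a quotient of $A$. We construct a nonzero gauge action on $B$.

We use the following remark. Let a finitely generated differential domain be graded, with $D$ of degree 0. A gauge action is determined by its values on differential generators, so it has finitely many homogeneous components. Its leading component is again a gauge action, as one sees by taking leading parts in the commutation and nilpotency relations.

i) *A homogeneous action.* Some translation $z_i\mapsto z_i+\varphi$ acts nontrivially on $B$. Let $\delta$ be its leading component for the degree in $t$. It is a nonzero gauge action on $B\{t\}$, homogeneous of some degree $d\ge0$.

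ii) *Multiplying $t$ by a large function.* Let $\theta$ be a new differential indeterminate, with $\delta\theta=0$. Let $g_\theta$ be the $B\{\theta\}$-algebra automorphism of $B\{\theta,t,\varphi\}$ defined by
$$g_\theta(t^{(j)})=(D+\theta)^jt,\qquad g_\theta(\varphi^{(j)})=(D-d\,\theta)^j\varphi .$$
We have $g_\eta g_\theta=g_{\theta+\eta}$. Give weight 1 to the $t^{(j)}$ and weight $-d$ to the $\varphi^{(j)}$, and let $W$ multiply each monomial by its weight. Then $g_\theta Dg_\theta^{-1}=D+\theta W$.

The derivation $g_\theta\delta g_\theta^{-1}$ preserves weights and kills $k\{\theta,\varphi\}$, so it commutes with $D$. Its coefficients are $k\{\theta\}$-linear combinations of the commuting derivations $g_\theta\delta_jg_\theta^{-1}$. It is therefore a gauge action on $B\{\theta,t\}$. Let $\bar\delta\neq0$ be its leading component for the degree in $\theta$, and $N$ the degree of this component.

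Let $f\in B$ or $f=t$. Then $g_\theta f=f$, so $g_\theta(\delta f)$ has degree at most $N$ in $\theta$, and $\bar\delta f$ is its part of degree $N$. That part is unchanged when $\theta$ is replaced by $\theta+\eta$. Hence $g_\eta(\bar\delta f)=\bar\delta f$ for a differential indeterminate $\eta$.

Substitute $\eta=-t'/t$ in this identity. Then $g_\eta$ fixes $t$, kills its derivatives, and sends $\varphi^{(j)}$ to $t^{-d}(t^d\varphi)^{(j)}$. By homogeneity in $t$,
$$\bar\delta b=\sum_j b_j\,(t^d\varphi)^{(j)}\quad(b\in B),\qquad \bar\delta t=t\sum_j c_j\,(t^d\varphi)^{(j)},$$
with $b_j,c_j\in B\{\theta\}$. As $t$ divides $\bar\delta t$, we get $\bar\delta t=0$. So some $b_j$ is nonzero.

iii) *Specialization.* Set $t=1$, and replace $\theta$ by a polynomial in a time variable $\tau$, with $\tau'=1$, chosen so that this $b_j$ remains nonzero. We obtain a nonzero gauge action on $B[\tau]$ that kills $\tau$. Since $\partial/\partial\tau$ lowers degrees, its leading coefficient in $\tau$ is a nonzero gauge action on $B$.

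iv) *The invariants.* By lem. 10, $B\subset K_0\{y\}$, where $y\in B$ and $K_0$ is the fraction field of the ring of invariants $B_0$. As $k\langle z\rangle=K_0\langle y,t\rangle$, the field $K_0$ has differential dimension 1 and is algebraically closed in $k\langle z\rangle$.

The ring $B_0$ is factorially closed in $B$, hence in $A$. So, if an element of $K_0$ of least order is written in lowest terms in $A$, its numerator and denominator belong to $B_0$. Lem. 6 b) then gives $K_0=k\langle x\rangle$, with $x\in A\cap K_0=B_0$. It remains to take for $h$ a common denominator of finitely many differential generators of $B\subset k\langle x\rangle\{y\}$. ∎

## 5. Reduction of Keller pairs

Let $A=k\{z_1,z_2\}$, $L=k\langle z_1,z_2\rangle$, and let $(p,q)$ be a Keller pair. The $p^{(j)},q^{(j)}$ form a transcendence basis of $L/k$, and the partial derivations with respect to them preserve $A$. We need two further facts.

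(α) *Coprime elements of $k\{p,q\}$ remain coprime in $A$.* Suppose that an irreducible $e\in A$ divides both. Then $eA$ meets some polynomial ring $k[p,q,\dots,p^{(j)},q^{(j)}]$ in a prime ideal of height at least 2. This ideal contains two elements $b_1,b_2$ whose differentials are independent modulo it. They remain independent modulo $e$, since $(p,q)$ is a Keller pair. But $db_i\equiv(b_i/e)\,de$ modulo $e$, a contradiction.

(β) *The field $k\langle p\rangle$ is algebraically closed in $L$.* Let $E$ be its algebraic closure in $L$, and let $x\in E$ have least order. By lem. 6 a), $dp=T\,dx$ with $T\in L[D]$. Since $dp$ is part of a basis over $L[D]$, the operator $T$ has order 0, so $p$ also has least order. By lem. 6 b), we may take $x\in A$ with $E=k\langle x\rangle$ and $p\in k(x)\cap A=k[x]$. Finally $dp/dx$ is a unit of $A$, with inverse $\partial x/\partial p$. So $p$ has degree 1 in $x$.

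*Proof of th. 4.* — The condition is necessary, since $\varepsilon(k\{p,q\})=k[\varepsilon p,\varepsilon q]$. Assume that it holds. Let $s\le r$ be the orders of $p$ and $q$. We argue by induction on $s+r$. If $r=0$, then $(p,q)=(\varepsilon p,\varepsilon q)$ and there is nothing to prove. Let $r\ge1$. It suffices to lower $s+r$ by an automorphism of $k\{p,q\}$, as this preserves both hypotheses.

Give $p^{(j)}$ the weight $s+j$ and $q^{(j)}$ the weight $r+j$. Let $C_m\subset L_m$ be the field of elements whose differential involves only weights at most $m$.

If $\sigma(p)$ and $\sigma(q)$ were independent over $L$, the order of any element would be the highest weight in its differential. Then $dz_1$ and $dz_2$ would both be multiples of $dp$, which is absurd. So
$$\sigma(q)=\lambda\,\sigma(p),\qquad\lambda\in L_r .$$
Choose $i$ with $S:=\sigma_i(p)\neq0$. Then $\lambda\in A[1/S]$. For $m\ge r$, put $u=p^{(m-s)}$ and $v=q^{(m-r)}$. We have
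$$\partial/\partial z_i^{(m)}=S\,(\partial_u+\lambda\,\partial_v)\quad\text{on } C_m. \tag{3}$$

We first show that $\lambda\in C_r$. Otherwise, let $m>r$ be minimal with $\lambda\in C_m$. As $\lambda\in L_r$, formula (3) gives $\lambda_u+\lambda\lambda_v=0$. Differentiating with respect to $v$ and using (3) again,
$$\partial\lambda_v/\partial z_i^{(m)}=-S\,\lambda_v^2 .$$
Now $\lambda_v\in A[1/S]$ is a polynomial in $z_i^{(m)}$. Comparing degrees gives $\lambda_v=0$, and then $\lambda_u=0$. So $\lambda\in C_{m-1}$, a contradiction. Two cases remain.

i) *The case $s=r$.* The field $C_r$ is the fraction field of the integral closure $R$ of $k[p,q]$ in $L$, and $R\subset A$. The map $\varepsilon$ is injective on $k[p,q]$, hence on $R$. It already maps $k[p,q]$ onto $k[z_1,z_2]$, so $R=k[p,q]$.

Write $\lambda=a/b$, with $a,b\in k[p,q]$ coprime. By (α), there is $\nu\in A^2$ with $\sigma(p)=b\nu$ and $\sigma(q)=a\nu$. The derivation $\Delta=b\,\partial_p+a\,\partial_q$ of $k[p,q]$ satisfies
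$$\partial f/\partial z_j^{(r)}=\nu_j\,\Delta f,\qquad j=1,2 .$$
It lowers the degree in $z_i^{(r)}$, so it is locally nilpotent. By Rentschler's theorem [18], there are generators $\tilde p,\tilde q$ of $k[p,q]$ with $\Delta\tilde p=0$. Then $\tilde p$ has order less than $r$, and $\tilde q$ has order at most $r$.

ii) *The case $s<r$.* Put $u=p^{(r-s)}$ and $Y=\partial_u+\lambda\,\partial_q$. Since $S$ does not involve $z_i^{(r)}$, formula (3) shows that $Y$ is locally nilpotent on $C_r\cap A[1/S]$. As $Yu=1$, we can write $q=\sum c_ju^j$, with the $c_j$ in this ring and $Yc_j=0$.

Applying $\partial_q$, we find one coefficient $c$ with $\partial_qc\neq0$. Differentiating $Yc=0$ gives
$$Y(\partial_qc)=-\lambda_q\,\partial_qc .$$
Both $\partial_qc$ and $\lambda_q$ are polynomials in $z_i^{(r)}$, and $Y$ lowers the degree. So $\lambda_q=0$. By (β), $\lambda\in k(p,\dots,u)$.

Write $\lambda=a/b$ in lowest terms in $k[p,\dots,u]$. By (α), $b$ divides $S=\partial p/\partial z_i^{(s)}$. So $b$ has order at most $s$ and lies in $k[p]$. Its degree in $z_i^{(s)}$ is less than that of $p$, hence $b\in k$. Choose $Q\in k[p,\dots,u]$ with $\partial_uQ=\lambda$. Then $q-Q$ has order less than $r$, and we replace $(p,q)$ by $(p,q-Q)$. ∎

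*Example 12.* — Th. 2 does not extend to arbitrary subsystems. Let $k=\mathbf R$, let $q=(q_1,q_2)$ be free, and let $\wedge$ denote the determinant. Define $L=k\langle q\rangle(w_4,w_5)$ by
$$w_m'=q^{(m)}\wedge q^{(m+1)},\qquad m=4,5 .$$
Integration by parts replaces $w_m$ by a variable $\tilde w_m$ with $\tilde w_m'=2(-1)^mq_2^{(2m+1)}q_1$. It follows that $L=k\langle q_2,\ q_2^{(11)}\tilde w_4+q_2^{(9)}\tilde w_5\rangle$, so $L$ is flat.

Put $a=q\wedge q'$, $\alpha=a'/a$ and $\beta=(q'\wedge q'')/a$, so that $q''=\alpha q'-\beta q$. The subsystem $K=k\langle a,\beta,w_4,w_5\rangle$ has differential dimension 2, and $L=K(q,q')$. Since $\mathrm{SL}_2$ acts on $L$ and fixes $K$, the point $(q,q')$ is generic on the quadric $q\wedge q'=a$ over the algebraic closure $\bar K$.

Suppose that $K$ has flat outputs $z_1,z_2$. We may assume that $(\alpha,\beta)$ depends on $z_1$, and that $z_1^{(s)}$ is the highest derivative involved. For $j\ge s$, the derivation $X_j=\partial/\partial z_1^{(j)}$ kills $a$, so it extends to $\bar L$ by $X_jq=X_jq'=0$. These extensions commute, and $[X_{j+1},D]=X_j$.

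Put $e=X_sq''\neq0$ and $f=X_sq'''$. Then $X_j$ kills $e$ for $j>s$, and kills $e'$ and $f$ for $j>s+1$. By induction on $l$,
$$X_{s+l}\,q^{(l+2)}=e,\qquad X_{s+l}\,q^{(l+3)}=l\,e'+f .$$
With $r=s+m-2$, the equation for $w_m$ gives $X_jw_m=0$ for $j>r$, and
$$X_rw_m=q^{(m)}\wedge e,\qquad X_{r-1}w_m=2\,e\wedge q^{(m+1)}+q^{(m)}\wedge\bigl((m-3)e'+f\bigr).$$
The relation $[X_r,X_{r-1}]w_m=0$ becomes $e\wedge\bigl((2m-5)e'+2f\bigr)=0$. Taking $m=4$ and $m=5$, we obtain $e\wedge e'=0$. The direction of $e=(X_s\alpha)q'-(X_s\beta)q$ is thus constant, hence algebraic over $k$. This is a linear relation on $(q,q')$ over $\bar K$, which is impossible. So $K$ is not flat.

The same computation applies to smooth local flat outputs, on an open set where $e\ne0$: the direction of $e$ would be locally constant, yet it varies along each orbit of $\mathrm{SL}_2$. Hence [17, th. 2] does not hold as stated. Its proof uses [17, lem. 4 c)], according to which the curves obtained by varying the highest derivative are straight lines in the state coordinates. That property is lost under a nonlinear change of coordinates.

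*Example 13.* — Th. 4 fails in four variables. Let $F$ be a noninjective polynomial map of $\mathbf C^3$ with constant nonzero Jacobian determinant; such a map was found by Alpöge, see [8]. Normalize it so that $F(0)=0$ and $dF(0)$ is the identity. With $z=(z_1,z_2,z_3)$, the map
$$(z,z_4)\longmapsto\bigl(F(z_4'z)/z_4',\ z_4\bigr)$$
is polynomial, has an invertible block triangular linearization, and is the identity on equilibria. It is not injective on trajectories with $z_4'=1$.

## Conclusion

In differential dimension 2, one integrator can be cancelled when the flat outputs are polynomial in it, and any number can be cancelled when they are affine. We have not settled cancellation for flat outputs that are only rational in the integrator, nor for nonlinear polynomial outputs in several integrators. In both cases condition (1) may fail, and the valuation of § 3 may then have too small a rank on $k(z_1,\dots,z_{n+2})$.
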